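\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{\bf Removing Every Bad Critical Point from a Semialgebraic Loss\\ Without Adding Even One Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sohl-Dickstein and Kawaguchi \cite{sk} showed that two auxiliary parameters rid a loss with minimum zero of all its bad critical points, at the cost of bad minima at infinity. We show that for locally Lipschitz semialgebraic losses the number of auxiliary parameters can be lowered to zero. Multiplication by one positive polynomial in the original $d\ge2$ parameters removes all bad local minima, and for $d\ge3$ leaves none at infinity. It also removes all other bad critical points, unless the global minima enclose a bounded region, in which case no multiplier can. This covers ReLU networks that can fit their data, and it characterizes the minimizer sets of polynomials with no other critical points. Giving up the last parameter is provably expensive. One auxiliary parameter allows an explicit formula with constant-factor overhead, while with none, some losses of bounded degree require degree doubly exponential in $d$.
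\end{abstract}

\section{Removing all bad critical points}

Let $L:\R^d\to[0,\infty)$ be a loss whose zero set $Z$ is nonempty. A local minimum or critical point is \emph{bad} if its parameter $\theta$ lies outside $Z$. The modified loss of \cite{sk},
\begin{equation}\label{eq:sk}
L(\theta)\bigl(1+(ae^b-1)^2\bigr)+\lambda a^2 ,
\end{equation}
has no bad critical points, but each bad local minimum of $L$ survives as a valley that runs off to $b=\infty$. We ask whether $a$ and $b$ are needed at all.

Call the connected components of $\R^d\setminus Z$ \emph{chambers}. A continuous nonnegative function with zero set $Z$ has a local maximum in every bounded chamber. This turns out to be the only obstruction.

A function is \emph{semialgebraic} if its graph is a finite Boolean combination of polynomial inequalities. A point is \emph{critical} for a locally Lipschitz function if the Clarke subdifferential there contains $0$. For $C^1$ functions this means that the gradient vanishes.

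\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $L:\R^d\to\R$ be locally Lipschitz and semialgebraic with $\min L=0$. There is a polynomial $M$, positive on $\R^d$, such that
\[
\tilde L(\theta)=M(\theta)L(\theta)
\]
has the following properties.
\begin{enumerate}
\item[(i)] $\tilde L$ has no critical point in any unbounded chamber. It has finitely many in the bounded chambers, and at each of them $\tilde L$ is smooth with a negative Hessian eigenvalue. In particular, $\tilde L$ has no bad local minima.
\item[(ii)] $\tilde L\ge\min(L,1)$.
\item[(iii)] If $d\ge3$, then for every $c>0$, every connected component of $\{\tilde L<c\}$ contains a global minimum of $L$.
\end{enumerate}
\end{theorem}

By (ii), a small modified loss still certifies a small original loss. Part (iii) excludes the bad minima at infinity that Equation~\ref{eq:sk} creates.

\begin{corollary}\label{cor:alg}
Let $d\ge2$. A nonempty real algebraic set $Z\subset\R^d$ is the set of global minimizers of a polynomial with no other critical points if and only if $\R^d\setminus Z$ has no bounded component.
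\end{corollary}

Necessity was noted above. For sufficiency, apply Theorem~\ref{thm:main} to the sum of the squares of equations for $Z$.

\begin{corollary}
Let $L$ be the square or hinge loss, on a finite data set, of a fully connected ReLU network with at least one hidden unit. If $\min L=0$, then for some positive polynomial $M$ in the weights, every critical point of $ML$ is a global minimum of $L$.
\end{corollary}

Here it suffices to check that all chambers are unbounded. Fix a hidden unit with incoming parameters $v$ and outgoing parameters $v'$. The loss is constant along $(sv,v'/s)$, $s>0$. This path is unbounded unless $v$ and $v'$ both vanish, and in that case $v$ can be moved freely.

The mechanism behind Theorem~\ref{thm:main} is hidden in Equation~\ref{eq:sk}. Write $b$ in place of $e^b$. The polynomial map
\[
(a,b)\mapsto(a,u,v)=\bigl(a,\;ab-1,\;b(ab-1)\bigr)
\]
identifies the plane with the hyperboloid $av=u(u+1)$ minus the line $a=u=0$. The escape route $ab=1$, $a\to0$ ends at an ordinary point of that missing line. Polynomials on the hyperboloid can be shaped freely near this point, and they pull back to polynomials on the plane.

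We build such a missing line out of the original parameters, at the far end of every unbounded chamber, however thin. On the enlarged space we trade the bad local minima for saddles and maxima, slide these onto the missing lines, and pin them there by polynomial interpolation. Appendices~\ref{app:lines}--\ref{app:poly} give the proof.

\section{What does the last parameter buy?}

With a single auxiliary parameter there is still a formula that works for every smooth loss.

\begin{proposition}\label{prop:one}
Let $d\ge2$, let $L$ be $C^2$ with $\min L=0$, and put $w(\theta)=(\theta_1^2\theta_2-\theta_1-1)^2+\theta_1^2$. Then
\begin{equation}\label{eq:one}
L(\theta)\Bigl(1+w(\theta)\bigl(b\,|\nabla L(\theta)|^2-1\bigr)^2\Bigr)
\end{equation}
has critical set $Z\times\R$.
\end{proposition}

If $L$ is a polynomial of degree $D$, then Equation~\ref{eq:one} is a polynomial of degree at most $5D+4$. Evaluating it costs a constant multiple of evaluating $L$, since the same is true of $\nabla L$ \cite{bs}. Without $b$, nothing comparable is possible.

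\begin{theorem}\label{thm:lower}
For every $d\ge3$ there is a polynomial loss on $\R^d$ of degree at most $14$, computable in $O(d)$ arithmetic operations, with minimum zero and no bounded chamber, for which the following holds. Every nonnegative polynomial on $\R^d$ with the same zeros and no other critical points has degree at least
\[
\tfrac16\,2^{2^{d-2}} .
\]
Hence any circuit that computes it from $+,-,\times$ and real constants uses at least $2^{d-2}-3$ multiplications.
\end{theorem}

Such polynomials exist by Theorem~\ref{thm:main}, and the bound applies whether or not they are multiples of $L$. For these losses, one auxiliary parameter therefore lowers the cost from exponential to linear. Proposition~\ref{prop:one} is proved in Appendix~\ref{app:one}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\section{Does this matter?}

Bad local minima were first eliminated with extra neurons \cite{liang18,kk}, and then with two extra scalars \cite{sk}. Liang, Sun and Srikant \cite{liang20} also excluded decreasing paths to infinity, for regularized networks with more rectified quadratic units than samples. Minima at infinity are studied in general in \cite{josz}. Theorem~\ref{thm:main} shows that added dimensions are not needed for a landscape without bad minima, finite or infinite. Theorem~\ref{thm:lower} shows that they can be needed to remove the bad critical points with a short polynomial formula.

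The closest result we know with no added variables is due to Sontag \cite{sontag}, extending an example of Robertson. For every \emph{finite} subset of $\R^d$, $d\ge2$, he constructs a polynomial with local minima there and no other critical points. Corollary~\ref{cor:alg} treats all real algebraic sets, including singular and noncompact ones. By contrast, the minimizers of a smooth globally Polyak--\L{}ojasiewicz function on $\R^d$ must form a contractible manifold \cite{bcrb}.

Several ingredients are borrowed. Pushing critical points off an open manifold is classical for smooth functions \cite{phillips}; the difficulty here is to do it with a polynomial. The hyperboloid above is the simplest Danielewski surface. Polynomials that stay bounded on thin unbounded sets are studied in \cite{ps,mn}. Kurdyka and Spodzieja \cite{ks} multiply by powers of $1+|x|^2$ to convexify positive polynomials, and we use the same factor to control infinity. The polynomial $w$ is a variant of the well-known example $(x^2y-x-1)^2+(x^2-1)^2$.

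Two features of Theorem~\ref{thm:main} cannot be improved. First, (ii) cannot be strengthened to $\tilde L\ge L$. If $L$ is a coercive polynomial with exactly two zeros, $\tilde L$ would then be coercive, and the mountain pass theorem would give it a bad critical point.

Second, $M$ cannot be chosen continuously in $L$. Let $L_\varepsilon=(|\theta|^2+\varepsilon)\,|\theta-e_1|^2$, and suppose that $\tilde L_\varepsilon(\theta)$ is continuous in $(\varepsilon,\theta)$. The inequality $\tilde L_\varepsilon(0)<\min_{|\theta|=1/2}\tilde L_\varepsilon$ holds at $\varepsilon=0$. It then holds for small $\varepsilon>0$, where it produces a bad local minimum.

Theorem~\ref{thm:main} is thus a statement about landscapes, and we claim nothing about the convergence of gradient descent. Unlike Equations~\ref{eq:sk} and~\ref{eq:one}, it assumes a semialgebraic loss. We have not settled whether (iii) holds for $d=2$, and Theorem~\ref{thm:lower} concerns polynomial formulas only.

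\appendix

\section{Every unbounded chamber ends in a missing line}\label{app:lines}

In Appendices~\ref{app:lines}--\ref{app:poly}, $L$ is as in Theorem~\ref{thm:main} and is not identically zero. We use the following standard facts \cite{bcr}. Semialgebraic sets have finitely many components, and they admit curve selection and semialgebraic choice. Semialgebraic functions of one variable have convergent Puiseux expansions. Every semialgebraic function satisfies a nonzero polynomial equation.

Fix a nonzero squarefree polynomial $A(\theta,z)$ with $A(\theta,L(\theta))=0$. Since $A$ and $\partial_zA$ are coprime over $\R(\theta)$, some polynomial combination of them is a nonzero polynomial $\Delta(\theta)$. Where $\Delta\ne0$ we have $\partial_zA(\theta,L(\theta))\ne0$, so $L$ is smooth there. Let $U_1,\dots,U_r$ be the unbounded chambers.

\begin{lemma}\label{lem:lines}
There are a polynomial map $\iota:\R^d\to\R^N$ and a positive polynomial $M_0$ on $\R^d$ with these properties.
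\begin{enumerate}
\item[(a)] The closure $X$ of $\iota(\R^d)$ is a smooth submanifold, and $\iota$ is a diffeomorphism onto $X\setminus E$, where $E$ is a union of disjoint straight lines $E_1,\dots,E_r$.
\item[(b)] With $\R^d$ identified with its image, each $U_j\cup E_j$ is open in $X$.
\item[(c)] $f=M_0L$ extends to a function on $X$ that is smooth and positive near $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $r=0$, take $\iota=\mathrm{id}$ and $M_0=1$. Assume $r\ge1$. The \emph{order} of a Laurent series in $t$ is its lowest exponent.

\step{Step 1: a thin tube in each chamber.}
The set $U_j\setminus\{\Delta=0\}$ is unbounded, so it contains a semialgebraic curve tending to infinity. The lemma is unaffected by polynomial automorphisms of $\R^d$. Make a linear change of coordinates so that $\theta_2$ is nonzero on the limiting direction of every curve, and then replace $\theta_1$ by $\theta_1+\theta_2^2$. Now $\theta_1\to+\infty$ along every curve. For a common $m$, the curves can therefore be written as
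\[
\phi_j(t)=\bigl(t^{-m},\phi_{j2}(t),\dots,\phi_{jd}(t)\bigr),\qquad t\downarrow0,
\]
where the $\phi_{j\nu}$ and $\ell_j=L\circ\phi_j$ are convergent real Laurent series. Replacing $t$ by $t^2$, we may assume that $m$ is even and that $\ell_j$ has even order $2e_j$.

We claim that for every large $K$ there is a positive analytic function $\Lambda_j$ near $0\in\R^{1+d}$ such that
\begin{equation}\label{eq:tube}
L\bigl(\phi_j(t)+t^Ky\bigr)=t^{2e_j}\Lambda_j(t,y)\qquad\text{for small $t>0$ and small $y$.}
\end{equation}
Let $ct^\kappa$ be the lowest term of the nonzero series $\partial_zA(\phi_j,\ell_j)$. Take $K'>2e_j$ large, and then $K$ large. Taylor's formula gives
\[
A\bigl(\phi_j+t^Ky,\ \ell_j+t^{K'}v\bigr)=t^{\kappa+K'}\bigl(cv+tH(t,y,v)\bigr),
\]
where $H$ is a polynomial in $(y,v)$ with coefficients analytic at $t=0$. For small $(t,y)$ the last factor has exactly one root $v\in[-1,1]$. This root is analytic in $(t,y)$ and vanishes at $t=0$.

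For fixed $t>0$, the number $t^{-K'}(L(\phi_j+t^Ky)-\ell_j)$ is also a root. It is continuous in $y$, vanishes at $y=0$, and cannot equal $\pm1$. So the two roots coincide, which proves (\ref{eq:tube}). The points in (\ref{eq:tube}) lie in $U_j$, since $L>0$ on the segments joining them to $\phi_j(t)$. Fix such a $K$ divisible by $m$.

\step{Step 2: equations for plane curves.}
Call a tuple $\alpha=(\alpha_1,\dots,\alpha_r)$ of real Laurent polynomials \emph{separated} if the $rm$ Laurent polynomials $\alpha_i(\zeta t)$, with $\zeta^m=1$, are distinct. For large integers $q$, the formula
\begin{equation}\label{eq:G}
G_{\alpha,q}(t^{-m},z)=t^{-mq}\prod_{i=1}^r\prod_{\zeta^m=1}\bigl(z-\alpha_i(\zeta t)\bigr)
\end{equation}
defines a real polynomial in two variables, because the product is invariant under $t\mapsto\zeta t$ and under conjugation.

Suppose that $\alpha$ is separated. The product of the differences $\alpha_j(t)-\alpha_i(\zeta t)$ over $(i,\zeta)\ne(j,1)$ is then a nonzero real Laurent polynomial. Write its lowest term as $t^{\kappa_j}/c_j$. Once $mq-\kappa_j$ exceeds the order of every difference,
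\begin{equation}\label{eq:local}
G_{\alpha,q}\bigl(t^{-m},\ \alpha_j(t)+c_jt^{mq-\kappa_j}w\bigr)\in w\,\bigl(1+t\,\R[t,w]\bigr).
\end{equation}

\step{Step 3: polynomials with prescribed behavior along the curves.}
Let $\alpha_j$ be $jt^{K+1}$ plus the terms of $\phi_{j2}$ of degree at most $K$. The coefficient of $t^{K+1}$ in $\alpha_j(\zeta t)$ is $j\zeta$, so $\alpha$ is separated. For a large $q$, put
\[
\tau=G_{\alpha,q}(\theta_1,\theta_2),\qquad \sigma=\theta_1\tau^m,\qquad \beta_j=\alpha_j+jc_jt^{mq-\kappa_j+1}.
\]
Then $\beta_j=\phi_{j2}+O(t^{K+1})$. Use (\ref{eq:local}) with $w=jt$, and then replace $t$ by $\zeta t$, to get
\begin{equation}\label{eq:tau}
\tau\bigl(t^{-m},\beta_j(\zeta t)\bigr)=j\zeta t+O(t^2).
\end{equation}
Hence $\beta$ is separated, and $\sigma=j^m+O(t)$ on the plane curve $C_j(t)=(t^{-m},\beta_j(t))$.

For integers $a,b,c\ge0$, the polynomial $\theta_1^a\tau^b\prod_{i\ne j}(\sigma-i^m)^c$ has order exactly $b-ma$ on $C_j$, and order at least $b-ma+c$ on the other curves. Since $b-ma$ can be any integer, we can cancel lowest terms one at a time. Thus any $r$ real Laurent series can be matched on $C_1,\dots,C_r$, to any finite order, by one polynomial in $(\theta_1,\theta_2)$.

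Choose such polynomials $\Phi_3,\dots,\Phi_d$ and $Q$ so that, for every $j$, we have $\Phi_\nu\circ C_j=\phi_{j\nu}+O(t^{K+1})$ and $Q\circ C_j$ has order $-e_j$. Put
\[
\gamma_j=(C_j,\Phi_3\circ C_j,\dots,\Phi_d\circ C_j)=\phi_j+O(t^{K+1}),\qquad h=\tau^2+\prod_{j=1}^r(\sigma-j^m)^2 .
\]
The polynomial $h$ is positive everywhere, because $\tau=0$ forces $\sigma=0$. Yet it has positive order on every $\gamma_j$. Fix $n$ so large that, on every $\gamma_j$, the entries of $h^n\theta$ have positive order and $M_0=Q^2+h^n$ has order $-2e_j$.

\step{Step 4: the embedding.}
Take a new large integer $q$, and let $c_j,\kappa_j$ now refer to $\beta$. Define the polynomials $W=(W_2,\dots,W_d)$, $R$ and $u$ by
\[
W_2=G_{\beta,q}(\theta_1,\theta_2),\qquad W_\nu=\theta_1^q(\theta_\nu-\Phi_\nu)\ \ (\nu\ge3),\qquad R=\theta_1\tau^{m-1},\qquad u=R-R^2|W|^2,
\]
and set
\[
\iota=(\tau,\ \sigma,\ h,\ h^n\theta,\ W,\ u).
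\]
This is a smooth embedding, since $\theta=(h^n\theta)/h^n$. Where $\sigma\ne0$, put $s=\tau/\sigma=1/R$. Then
\begin{equation}\label{eq:s}
s-us^2=|W|^2 .
\end{equation}

For $w=(w_2,\dots,w_d)$, let $\chi_j(t,w)$ be the point with coordinates
\[
\theta_1=t^{-m},\qquad\theta_2=\beta_j(t)+c_jt^{mq-\kappa_j}w_2,\qquad\theta_\nu=\Phi_\nu(\theta_1,\theta_2)+t^{mq}w_\nu .
\]
By (\ref{eq:local}), $W\circ\chi_j$ is polynomial in $(t,w)$ and equals $w$ at $t=0$. The difference $\chi_j-\gamma_j$ is polynomial in $(t,w)$, and it is divisible by a power of $t$ that tends to infinity with $q$. So the following hold for large $q$.
\begin{itemize}
\item On $\chi_j$, the functions $\tau,\sigma,h,h^n\theta$ and $t^{2e_j}M_0$ are polynomials in $(t,w)$. Modulo $t^2$ they agree with their values on $\gamma_j$.
\item Consequently $s\circ\chi_j=j^{1-m}t+O(t^2)$. Thus $(t,w)\mapsto(s,W)$ is an analytic diffeomorphism near $0$, under which $s$ and $t$ have the same sign.
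\item We have $\chi_j=\phi_j+t^Ky(t,w)$, with $y$ analytic and zero at $t=0$. By (\ref{eq:tube}), for small $(t,w)$ with $t>0$ the point $\chi_j(t,w)$ lies in $U_j$, and $f\circ\chi_j$ agrees there with a function that is analytic and positive near $0$.
\end{itemize}
We impose two more conditions on $q$. The number $q/r$ must exceed the order of the difference of any two of the $\beta_i(\zeta t)$. Also, at $\theta_1=t^{-m}$, moving $\theta_2$ by $O(t^{q/r})$ from any $\beta_i(\zeta t)$ must change $\tau$ by $o(t)$.

\step{Step 5: the closure.}
Suppose that $\iota(\theta)$ converges along a sequence $\theta\to\infty$. Since $h^n\theta$ is bounded, $h\to0$. So $\tau\to0$ and $\sigma\to j^m$ for some $j$. As $m$ is even, $\theta_1\to+\infty$. Also $s\to0$ with $s\ne0$, so (\ref{eq:s}) shows that $W\to0$ and that eventually $s>0$. With $t=\theta_1^{-1/m}>0$, we get $\tau/t=\sigma^{1/m}\to j$.

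Since $W_2$ is bounded, (\ref{eq:G}) shows that the smallest of the $rm$ factors $\theta_2-\beta_i(\zeta t)$ is $O(t^{q/r})$. For that factor, (\ref{eq:tau}) gives $\tau/t=i\zeta+o(1)$, so eventually $(i,\zeta)=(j,1)$. The other factors are then asymptotic to their values on $C_j$. Writing $\theta=\chi_j(t,w)$, we find $W_2=(1+o(1))w_2$, and $W_\nu=w_\nu$ for $\nu\ge3$. Therefore $(t,w)\to0$, and the limit of $\iota(\theta)$ lies on the line
\[
E_j=\{(0,j^m,0,0,0)\}\times\R .
\]

Conversely, fix the point of $E_j$ with last coordinate $u_0$. Near $(s,W,u)=(0,0,u_0)$, equation (\ref{eq:s}) has a unique solution $s=s(W,u)$. It is analytic, zero for $W=0$, and positive otherwise. By Step 4, $(t,w)$ and hence $(\tau,\sigma,h,h^n\theta)$ become analytic functions of $(W,u)$. The graph of the latter lies in $\iota(U_j)$ over $W\ne0$, and in $E_j$ over $W=0$.

Any sequence in $\iota(\R^d)$ that converges to the chosen point has $h\to0$, hence $\theta\to\infty$. By the first two paragraphs of this step, it eventually lies on the graph. So $X$ coincides with the graph near the chosen point, and $f$ is a positive analytic function of $(W,u)$ there. This proves (a)--(c).
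\end{proof}

\section{Critical points can be confined to a compact set}\label{app:confine}

The manifold $X$ is closed in $\R^N$, connected and semialgebraic. The function $f$ is locally Lipschitz and semialgebraic on $X$, with zero set $Z$. Put $Y=X\setminus Z$ and $\rho(x)=1+|x|^2$. The components of $Y$ are the bounded chambers and the sets $U_j\cup E_j$. From now on, gradients are taken in the metric induced on $X$.

The Clarke subdifferential $\partial g$ is upper semicontinuous, with nonempty compact convex values, and it contains $0$ at local extrema. Moreover $\partial(g+\psi)=\partial g+\nabla\psi$ for smooth $\psi$, and $\partial\log f=\partial f/f$ on $Y$ \cite{clarke}. Since $f$ is semialgebraic, so is the graph of $\partial f$. Finally, along any absolutely continuous curve $x(t)$, for almost every $t$,
\[
(f\circ x)'(t)=\langle v,x'(t)\rangle\qquad\text{for all }v\in\partial f(x(t)).
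\]
This is \cite[Theorem 5.8]{ddkl}, applied in semialgebraic charts.

\begin{lemma}\label{lem:confine}
(a) As $x\in Y$ tends to a point of $Z$, the distance from $0$ to $\partial\log f(x)$ tends to infinity.

(b) For all large $k$, if $x\in Y$, $|x|\ge k$, $\lambda\ge k$ and $v\in\partial\log f(x)$, then
\[
|v+\lambda\nabla\log\rho(x)|\ge\lambda/|x| .
\]
\end{lemma}

\begin{proof}
If (a) fails at $z\in Z$, curve selection gives a semialgebraic curve $x(t)\to z$ in $Y$ with bounded $v(t)\in\partial\log f(x(t))$. Parametrize it by $t=|x-z|$. Puiseux expansion gives $|x'|\to1$ and $(\log f\circ x)'\sim a/t$ with $a>0$. This contradicts the chain rule.

If (b) holds for one $k$, it holds for all larger $k$. If it fails for every $k$, semialgebraic choice gives a curve of violating triples $(x,\lambda,v)$ along which both $|x|$ and $\lambda$ tend to infinity. Parametrize it by $t=|x|$. Then $|x'|\to1$, the quantity $t(\log f\circ x)'$ has a finite limit, and $t(\log\rho\circ x)'\to2$. Hence, outside a null set of $t$,
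\[
\frac t\lambda\,\bigl\langle v+\lambda\nabla\log\rho,\ x'\bigr\rangle\to2 .
\]
But for a violating triple the left side is at most $|x'|$.
\end{proof}

The infimum of $\max(M_0,f)$ over $\{\rho\le t\}\setminus E$ is semialgebraic in $t$. It is positive, because $\{\rho\le t\}$ is compact, $M_0>0$ off $E$, and $f>0$ on $E$. So it decays at most polynomially. Fix an integer $k\ge1$ for which Lemma~\ref{lem:confine}(b) holds and
\begin{equation}\label{eq:faithful}
\inf_{X\setminus E}\ \rho^k\max(M_0,f)>0 .
\end{equation}
By Lemma~\ref{lem:confine}, the critical points of
\[
g_0=\log f+k\log\rho
\]
form a compact subset $\Sigma$ of $Y$.

\section{Critical points can be moved onto the missing lines}\label{app:move}

\begin{lemma}\label{lem:move}
There is a smooth, compactly supported $\psi$ on $X$ such that $g_0+\psi$ has finitely many critical points $p_i$ in $Y$, none of them in $U_1\cup\dots\cup U_r$. The function $g_0+\psi$ is smooth near each $p_i$, and its Hessian at $p_i$ is nonsingular with a negative eigenvalue.
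\end{lemma}

\begin{proof}
We use two standard facts. A smooth function with compact critical set becomes a Morse function with finitely many critical points after a compactly supported, $C^2$-small perturbation. On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on tuples of distinct points of any given length.

\step{Step 1: a smooth substitute for $g_0$.}
For $x\in Y\setminus\Sigma$, let $D(x)=\partial g_0(x)$ if $|x|<k$. Otherwise let $D(x)$ be the convex hull of $\partial g_0(x)$ and $\nabla\log\rho(x)$. Lemma~\ref{lem:confine}(b), together with its limit as $\lambda\to\infty$, gives $0\notin D(x)$. As $D$ is upper semicontinuous, separation and a partition of unity give a smooth vector field $V$ on $Y\setminus\Sigma$ with $\langle V,v\rangle>2$ for all $v\in D(x)$.

Take a locally finite partition of unity $(\pi_i)_{i\ge1}$ on $Y$, with compact supports contained in charts. Let $g_i$ be a mollification of $g_0$ in the $i$th chart, with $|g_i-g_0|\le1$ on the support of $\pi_i$. If that support misses $\Sigma$, mollify so finely that also $Vg_i\ge2$ and $|(g_i-g_0)V\pi_i|\le2^{-i}$ there. Then $g=\sum\pi_ig_i$ is smooth and tends to $-\infty$ at $Z$. Outside the finitely many supports that meet $\Sigma$,
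\[
Vg=\sum\pi_iVg_i+\sum(g_i-g_0)V\pi_i\ge1 .
\]

\step{Step 2: trading minima for saddles and maxima.}
All changes to $g$ in this step have compact support in $Y$. First make $g$ Morse, with finitely many critical points. Consider one component of $Y$. Since $X$ is connected, the component has a boundary point in $Z$, so $g$ is unbounded below on it. Choose a point $o$ of the component at which $g$ is below all its critical values. By transitivity, the component contains an embedded closed ball, centered at $o$, with all the critical points of the component in its interior.

Take a smooth radial function $b$ on this ball whose only critical point is $o$, with $b>g$ at $o$ and on the boundary sphere, and $b<g$ at the critical points of $g$. Such a function starts just above $g(o)$, rises slowly until it has passed those points, and then rises steeply. Let $\eta$ be smooth, with $\eta(t)=\max(t,0)$ for $|t|\ge1$ and $\eta''>0$ on $(-1,1)$. On the ball, replace $g$ by the soft minimum
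\[
g_\varepsilon=g-\varepsilon\,\eta\bigl((g-b)/\varepsilon\bigr).
\]

For small $\varepsilon$ this equals $g$ near the boundary, and it has no critical point where $|g-b|\ge\varepsilon$. Where $|g-b|\le\varepsilon$, both $|\nabla g|$ and $|\nabla b|$ lie between positive constants independent of $\varepsilon$. At a critical point, $(1-\eta')\nabla g+\eta'\nabla b=0$. So the two gradients point in opposite directions, and $\eta'$ lies in a fixed compact subset of $(0,1)$. Thus $|\nabla g-\nabla b|$ and $\eta''$ are bounded away from zero, and
\[
\nabla^2g_\varepsilon=(1-\eta')\nabla^2g+\eta'\nabla^2b-\varepsilon^{-1}\eta''\,(\nabla g-\nabla b)^{\otimes2}
\]
has a negative eigenvalue when $\varepsilon$ is small.

Do this in every component. Then make the function Morse again, by a perturbation small enough that every critical point still has a negative eigenvalue. Finally compose it with a compactly supported diffeomorphism of $Y$, so that its critical points in $U_j\cup E_j$ lie on $E_j$ and those in bounded chambers lie in $\{\Delta\ne0\}$. Call the result $g$ again, and its critical points $p_i$. Note that $g_0$ is smooth near each $p_i$.

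\step{Step 3: returning to $g_0$.}
Choose a compact set $\mathcal K\subset Y$, with $\Sigma$ and the $p_i$ in its interior, outside which $Vg>0$. Choose smooth, nonnegative, nonincreasing functions $\omega_1,\omega_2$ on $\R$ as follows. The function $\omega_1$ is constant near $-\infty$ and has slope $-1$ on $g(\mathcal K)$. The function $\omega_2$ equals $1$ until beyond $\max(1+k^2,\max_{\mathcal K}\rho)$ and vanishes near $+\infty$. Put
\[
\xi=-\omega_1(g)\,\omega_2(\rho).
\]
Since $\omega_1(g)$ is constant near $Z$, the function $\xi$ extends smoothly to $X$, with compact support. On $\mathcal K$ we have $\nabla\xi=\nabla g$. On $Y\setminus\mathcal K$ we have $V\xi\ge0$, because $V\rho>0$ where $|x|\ge k$.

Let $\psi_0$ be smooth, supported in $\mathcal K$, and equal to $-g_0$ near the $p_i$. Set $\psi=\psi_0+\Gamma\xi$ for a large constant $\Gamma$. On $Y\setminus\mathcal K$, every element of $\partial(g_0+\psi)$ has positive inner product with $V$. Near $p_i$, the function $g_0+\psi$ is $\Gamma g$ plus a constant. On the rest of $\mathcal K$, $|\nabla g|$ is bounded away from zero and $\partial(g_0+\psi_0)$ is bounded, so no critical point remains once $\Gamma$ is large.
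\end{proof}

\section{The multiplier can be taken polynomial}\label{app:poly}

We now prove Theorem~\ref{thm:main}. Fix $T>1+k^2$ such that $\{\rho<T\}$ contains the $p_i$ and the support of $\psi$. Let $\delta>0$ be small. Weierstrass approximation with derivatives, followed by a small Hermite interpolation, gives a polynomial $P$ on $\R^N$ that is within $\delta$ of $e^\psi$ in $C^2$ on $X\cap\{\rho\le3T\}$ and has the same value and gradient as $e^\psi$ at each $p_i$.

Put $S_n=(\rho/2T)^n$. Let $I_n$ be a polynomial of fixed degree that matches the values and gradients of $S_n$ at the $p_i$ and depends linearly on these data. Its coefficients tend to zero. For large $n$, define
\[
P_n=P-I_n,\qquad \Pi=P_n+S_n,\qquad F=f\rho^k\,\Pi .
\]

\step{The region $\rho\le T$.}
Here $\Pi$ is within $2\delta$ of $e^\psi$ in $C^2$, and so it is positive. Thus $\log F$ differs from $g_0+\psi$ by the smooth function $\log\Pi-\psi$, which is $C^2$-small and has zero gradient at every $p_i$.

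Fix small coordinate balls around the $p_i$. Outside them, the subgradients of $g_0+\psi$ on $Y\cap\{\rho\le T\}$ are bounded away from zero, by Lemma~\ref{lem:confine}(a) and upper semicontinuity. Inside them the Hessian is close to a fixed nonsingular matrix, so the coordinate gradient stays injective after the perturbation. For small $\delta$, the critical points of $F$ in $Y\cap\{\rho\le T\}$ are therefore exactly the $p_i$, and each still has a negative Hessian eigenvalue.

\step{The region $\rho\ge T$.}
Here $\Pi\ge\frac12$ and $|x|\,|\nabla P_n|\le\Pi/2$. For $\rho\le3T$, this holds because $e^\psi=1$ and $\delta$ is small. For $\rho\ge3T$, it holds for large $n$, because the $P_n$ have bounded degrees and coefficients while $S_n\ge(3/2)^{n-n_0}(\rho/2T)^{n_0}$ for any fixed $n_0\le n$.

Let $\mu\ge0$. At a point of $Y$, every element of $\partial\log F+\mu\nabla\log\rho$ has the form
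\[
v+\lambda\nabla\log\rho+\nabla P_n/\Pi,\qquad v\in\partial\log f,\qquad\lambda=k+\mu+nS_n/\Pi\ge k .
\]
By Lemma~\ref{lem:confine}(b), its norm is at least $(\lambda-\frac12)/|x|$. Hence
\begin{equation}\label{eq:out}
0\notin\partial\log F+\mu\nabla\log\rho\qquad\text{on }Y\cap\{\rho\ge T\},\text{ for all }\mu\ge0 .
\end{equation}

\step{Parts (i) and (ii).}
Let $M=c_0M_0\cdot(\rho^k\Pi)\circ\iota$, where $c_0>0$ is a constant. This is a positive polynomial, and $ML=c_0F\circ\iota$. The bad critical points of $ML$ are the $p_i$ that do not lie on $E$, which proves (i). Since $\Pi$ is bounded away from zero on $X$, (\ref{eq:faithful}) lets us choose $c_0$ so that $\max(M,ML)\ge1$ everywhere. This proves (ii).

\step{Part (iii).}
Suppose that a component $O$ of $\{x\in X:F<c\}$ misses $Z$. Its closure also misses $Z$, since $F=c$ on its boundary. Pick $x_0\in O$ and $T'\ge\max(T,\rho(x_0))$. Let $B$ be smooth and nondecreasing on $(-\infty,T'+1)$, zero up to $T'$, and tending to infinity at $T'+1$.

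Then $\log F+B(\rho)$ attains its minimum over $\overline O\cap\{\rho<T'+1\}$. At a minimizer, $F\le F(x_0)<c$, so the minimizer lies in the open set $O$. By (\ref{eq:out}) it has $\rho<T$. It is therefore a local minimum of $F$ in $Y$, and we have seen that there is none.

So every component $O$ meets $Z$. If $d\ge3$, the closed submanifold $E$ has codimension at least two, and $O\setminus E$ is connected. The sets $O\setminus E$ are then exactly the components of $\{ML<c_0c\}$, and each meets $Z$. \qed

\section{One auxiliary parameter suffices for every smooth loss}\label{app:one}

We prove Proposition~\ref{prop:one}. The polynomial $w$ is positive and has no critical point. Indeed, if $\theta_1=0$, then $w=1$ and $\partial_1w=2$. If $\theta_1\ne0$, then $w>0$, and $\partial_2w=0$ forces $\theta_1^2\theta_2-\theta_1-1=0$, so that $\partial_1w=2\theta_1\ne0$.

Write $a(\theta)=|\nabla L(\theta)|^2$, and consider a point with $L(\theta)>0$. The $b$-derivative of Equation~\ref{eq:one} is $2Lwa(ab-1)$, which vanishes only if $ab=1$ or $a=0$. If $ab=1$, the $\theta$-gradient is $\nabla L$, which is nonzero because $a\ne0$. If $a=0$, then $\nabla L=\nabla a=0$, and the $\theta$-gradient is $L\nabla w\ne0$. So the point is not critical. Points with $L(\theta)=0$ are global minima, hence critical. \qed

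\section{Without it, the degree can be doubly exponential}\label{app:lower}

We prove Theorem~\ref{thm:lower}. The example has a chamber that would be bounded but for a tiny window. Let $n=d-2$ and $\theta=(x,y,z_1,\dots,z_n)$. Put $z_0=1/4$ and $r_i=z_i-z_{i-1}^2$ for $1\le i\le n$, and define
\[
p(z)=9|r|^2-z_n^2,\qquad L=\bigl[(y^2-x^2-z_n^2)\,(x-1)\,p(z)\bigr]^2 .
\]
This loss has degree at most $14$ and takes $O(d)$ operations to evaluate.

\step{All chambers are unbounded.}
Each chamber is open, so it contains a point with $z_n\ne0$. Keep $z$ fixed. If $y^2>x^2+z_n^2$, send $|y|$ to infinity. Otherwise move $y$ to $0$, and then send $x$ to $+\infty$ if $x>1$, or to $-\infty$ if $x<1$. None of these paths meets $Z$.

\step{The window.}
The map $z\mapsto r$ is a homeomorphism of $\R^n$. It vanishes at the point $z^*$ with $z_i^*=4^{-2^i}$. Put $\varepsilon=z_n^*\le1/16$. If $|r|\le\varepsilon$, induction gives $|z_i|\le1/4$, and then
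\[
|z_i-z_i^*|\le\varepsilon+\tfrac12|z_{i-1}-z_{i-1}^*|\le2\varepsilon .
\]
So $|z_n|\le3\varepsilon$ whenever $|r|\le\varepsilon$, and $p\ge0$ when $|r|=\varepsilon$. The compact set
\[
\Omega=\{\,|r|\le\varepsilon,\quad p\le0,\quad 0\le x\le1,\quad y^2\le x^2+z_n^2\,\}
\]
therefore has its boundary in $Z\cup\{x=0\}$. It contains $(\frac12,0,z^*)\notin Z$.

Let $F\ge0$ be a polynomial of degree $D$ with zero set $Z$ and no other critical points. Its maximum $A$ over $\Omega$ is positive and cannot be attained in the interior. So $A=F(0,y_0,z)$ at a point of $\Omega$, where $|y_0|\le|z_n|\le3\varepsilon$. Fix this $z$, and note that $F(0,z_n,z)=0$.

\step{The degree bound.}
Use the coordinates $a=x+y$ and $b=x-y$. The square $0\le a,b\le1$ lies in the slice of $\Omega$ at $z$, so $|F|\le A$ on it. Markov's inequality states that $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$ for univariate polynomials $P$ of degree at most $D$. Applying it repeatedly with $\partial_y=\partial_a-\partial_b$ gives $|\partial_y^iF(0,0,z)|\le(4D^2)^iA$ for all $i$. By Taylor's formula,
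\[
|F(0,y,z)-F(0,0,z)|\le A\bigl(e^{12D^2\varepsilon}-1\bigr)\qquad\text{for }|y|\le3\varepsilon .
\]
Taking $y=y_0$ and $y=z_n$, we obtain $1\le2(e^{12D^2\varepsilon}-1)$. Hence $12D^2\varepsilon\ge\log\frac32>\frac13$, and
\[
D\ge\frac1{6\sqrt\varepsilon}=\frac16\,2^{2^{d-2}} .
\]
A multiplication at most doubles the largest degree computed so far, and an addition does not raise it. So a circuit for $F$ has at least $\log_2D\ge2^{d-2}-3$ multiplications. \qed

\end{document}
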